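# The polynomial prefactor in the failure probability of quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haah, Harrow, Ji, Wu and Yu gave a joint measurement on $n$ copies of a $d$-dimensional state of rank at most $r$ whose estimate has fidelity below $f$ with probability at most $(n+1)^{3dr}f^{2n}$. We determine how far this bound can be improved. For fixed $d,r$ and $2/(d+2)<f^2<1$, the smallest worst-case failure probability of any measurement is $\Theta(n^{k(d-k)-1}f^{2n})$, where $k=\min\{r,\lfloor d/2\rfloor\}$ and the constants depend on $d$ and $f$. Without a rank promise the degree is therefore $\lfloor d^2/4\rfloor-1$, and states of rank $\lfloor d/2\rfloor$ already force it. For smaller $f$ the degree falls in steps, which we determine except at the finitely many transition points. For $f^2\ge3/4$ we also prove a lower bound that is uniform in all parameters.

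| | This paper | Previous results |
|---|---|---|
| Sufficient, rank $r\le d/2$ | $r(d-r)-1$ | $3dr$ [1]; $dr-\binom r2-1$ or $dr-2$ (Sec. II) |
| Necessary, rank $r\le d/2$ | $r(d-r)-1$ | $d-2$, from pure states |
| Sufficient, any rank | $\lfloor d^2/4\rfloor-1$ | $3d^2$ [1]; $\binom{d+1}2-1$ (Sec. II) |
| Necessary, any rank | $\lfloor d^2/4\rfloor-1$ | $d-2$, from pure states |

*Table I. The degree $\kappa$ in a worst-case failure bound $O(n^\kappa f^{2n})$, for fixed $d$ and $2/(d+2)<f^2<1$.*

How unlikely can one make a bad estimate of an unknown quantum state? The upper bound of Ref. [1] is the product of an exponential $f^{2n}$ and a polynomial of degree $3dr$. The polynomial is responsible for the logarithm in their sample complexity. Later work removed that logarithm, so one might expect the polynomial to be an artifact of the proof.

We show that it is not, and we find its optimal degree. Let $d\ge2$, $1\le r\le d$ and $1/d<f^2<1$. Define
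$$
k_0=\min\{r,\lfloor d/2\rfloor\},\qquad k=\max\{j\le k_0:(d-j+1)f^2>1\},\qquad \kappa=k(d-k)-1. \tag{1}
$$
Call $f$ *exceptional* if $k<k_0$ and $(d-k)f^2=1$. There are fewer than $d/2$ such values. If $f^2>2/(d+2)$, then $k=k_0$ and $f$ is not exceptional.

Let $P_n^*$ be the smallest worst-case failure probability. For every non-exceptional $f$, Theorems 2 and 4 give
$$
P_n^*=\Theta\!\left(n^{\kappa}f^{2n}\right). \tag{2}
$$
This determines, up to an additive constant, the number of copies needed for failure probability $p\to0$:
$$
n=\frac{\ln(1/p)+\kappa\ln\ln(1/p)}{\ln(1/f^2)}+O(1).
$$

The lower bound also applies when the dimension grows. Write $\delta=1-f^2$. If $d\ge3$, $f^2\ge3/4$, and $n\delta/dr$ exceeds a universal constant, then
$$
P_n^*=f^{2n}\left(\frac{n\delta}{dr}\right)^{\Theta(dr)} \tag{3}
$$
with universal constants in the exponent.

*Notation.* Constants $c,C$, and those implied by $O$ and $\Theta$, may depend on $d$ and $f$ unless called universal. They never depend on $n$ or on the unknown state. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Singular values are $s_1\ge s_2\ge\cdots$. A *unit matrix* is one of Frobenius norm 1.

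## I. Accuracy measures

The fidelity is $F(\rho,\sigma)=\|\sqrt\sigma\sqrt\rho\|_1$. It equals $\|\sqrt\sigma G\|_1$ whenever $\rho=GG^\dagger$. We study
$$
P_n^*=\inf_M\ \sup_{\operatorname{rank}\rho\le r}\ \int_{F(\rho,\sigma)<f}\operatorname{tr}\!\left[M(d\sigma)\rho^{\otimes n}\right],
$$
where $M$ is any POVM on $(\mathbb C^d)^{\otimes n}$ whose outcomes are states. The estimate may have any rank. Since $F(\rho,I/d)^2\ge1/d$, we have $P_n^*=0$ when $f^2\le1/d$.

Trace distance is at most $\sqrt{1-F^2}$. Our upper bound with $f^2=1-\epsilon^2$ therefore also bounds the probability of trace distance above $\epsilon$. We claim optimality only for fidelity.

## II. Previous results

Sample complexity is now known up to universal factors. The logarithm in [1] was removed for trace distance in [4] and for fidelity in [5, 6]. Matching lower bounds are in [8, 9], and measurements on boundedly many copies are treated in [10, 11]. These lower bounds lose constant factors in $n$, so they do not detect a polynomial multiplying $f^{2n}$.

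Large deviations were studied by Hayashi for pure states [3] and by Keyl for mixed states [2]. Grootveld, Maloney, Pollack and Wu [12] recently compared protocols, including weighted pretty good measurements, by their rate functions. A rate function also ignores polynomial factors.

For pure states in $\mathbb C^m$, the squared fidelity of Hayashi's optimal measurement has law $\mathrm{Beta}(n+1,m-1)$. Its tail has degree $m-2$. We know of no earlier lower bound on the degree that grows with the rank.

For Keyl's measurement, the outcome density in Sec. III is at most $(\dim\mathcal Q_\lambda)F^{2n}$. Summing over Young diagrams as in [1] gives degree $dr-\binom r2-1$.

Our scheme uses Keyl's measurement and changes only the reported eigenvalues. Keeping estimated eigenvalues away from zero goes back to Laplace's add-one rule, and was advocated for tomography by Blume-Kohout [13]. Our lower bound uses the operator duality of Holevo and of Yuen, Kennedy and Lax [14], together with an estimate for random projectors from [1, 15].

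### A. Failure probability in Pelecanos et al.

Ref. [6] applies the random purification channel of [7], runs pure-state tomography in dimension $dr$, and traces out the purifying system. With Hayashi's measurement, monotonicity of fidelity gives
$$
P_n^*\le f^{2n+2}\sum_{j=0}^{dr-2}\binom{n+j}{j}\delta^j\le f^{2n}\left(\frac{2en\delta}{dr}\right)^{dr}, \tag{4}
$$
where the second inequality assumes $n\delta\ge dr$. This is the upper bound in (3).

On a pure input, the squared fidelity of this scheme has law $\mathrm{Beta}(n+r,r(d-1))$. It then fails with probability $\Theta(n^{r(d-1)-1}f^{2n})$. By (2), this is polynomially larger than the optimum for every $r\ge2$.

## III. Review of Keyl's measurement

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, over partitions $\lambda$ of $n$ with at most $d$ rows. Let $\mathbf q_\lambda$ be the action of $GL(d)$ on $\mathcal Q_\lambda$, and let $v_\lambda$ be a unit highest-weight vector. Keyl's POVM [2] has elements
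$$
(\dim\mathcal Q_\lambda)\ \mathbf q_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\mathbf q_\lambda(U)^\dagger\otimes I_{\mathcal P_\lambda}\ dU,
$$
where $dU$ is Haar measure on $\mathbb U(d)$.

Suppose $\rho>0$. Write $U^\dagger\rho U=LL^\dagger$ with $L$ lower triangular and $L_{ii}>0$, and put $x_i=L_{ii}^2$. The upper triangular matrix $L^\dagger$ multiplies $v_\lambda$ by $\prod_iL_{ii}^{\lambda_i}$. The outcome $(\lambda,U)$ therefore has density
$$
p_\rho(\lambda,U)=\dim\mathcal Q_\lambda\,\dim\mathcal P_\lambda\prod_ix_i^{\lambda_i}.
$$
The dimensions are
$$
\dim\mathcal Q_\lambda=\prod_{j<m}\frac{\lambda_j-\lambda_m+m-j}{m-j},\qquad
\dim\mathcal P_\lambda=\frac{n!\prod_{j<m}(\lambda_j-\lambda_m+m-j)}{\prod_j(\lambda_j+d-j)!}.
$$
Define
$$
y_i=\frac{nx_i}{f^2},\qquad E=\sum_{i:\lambda_i>0}\lambda_i\ln\frac{\lambda_i}{y_i},\qquad R=E+d+1.
$$
Stirling's formula, with $\lambda_1\ge n/d$ and $(\lambda_j+d-j)!\ge\lambda_j!(\lambda_j+1)^{d-j}$, yields
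$$
p_\rho(\lambda,U)\le Cf^{2n}e^{-R}\prod_{i\ge2}\frac1{\sqrt{\lambda_i+1}}\prod_{j<m}\frac{(\lambda_j-\lambda_m+d)^2}{\lambda_j+1}. \tag{5}
$$

## IV. Bound on triangular factors

In this section and the next, $f$ is not exceptional. If $k<k_0$, then $\theta=f^{-2}-(d-k)$ lies in $(0,1)$, and we put $H=\theta\lambda_{k+1}/2$. If $k=k_0$, we put $\theta=H=0$. Define
$$
\nu_i=\lambda_i+1+H\,\mathbf 1[i>k+1],\qquad \mu=\operatorname{diag}(\nu)\Big/\sum_i\nu_i. \tag{6}
$$
The following lemma describes a failing outcome in terms of the exponent $R$ in (5).

**Lemma 1.** *If $F(LL^\dagger,\mu)<f$, then $R\ge1$ and*
$$
|\sqrt{y_i}-\sqrt{\lambda_i}|\le CR,\qquad
\Big|\sum_ix_i-f^2\Big|\le\frac{CR^2}n,\qquad
|L_{ij}|^2\le\frac{CR^3}{n}\,\frac{\lambda_j+1}{\lambda_i+1}\quad(i>j). \tag{7}
$$
*If $k<k_0$, then also $\lambda_{k+1}\le CR$.*

*Proof.* Let $B=(\sqrt n/f)\operatorname{diag}(\sqrt\nu)L$. It is lower triangular with $B_{ii}=\sqrt{\nu_iy_i}$, and the hypothesis reads
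$$
\|B\|_1^2<n\sum_i\nu_i=n\big(n+d+(d-k-1)H\big). \tag{8}
$$
For $\lambda_i>0$ put $u_i=\sqrt{y_i/\lambda_i}$. Sums and products involving $u_i$ run over these indices, which include $1,\dots,k+1$ when $H>0$. Note that $\prod_iu_i^{2\lambda_i}=e^{-E}$.

We first bound $H$. Triangularity gives
$$
\|B\|_1^2=\|B\|_2^2+2\|\wedge^2B\|_1\ge\|B\|_2^2+2\operatorname{tr}\wedge^2B=(\operatorname{tr}B)^2+\sum_{i>j}|B_{ij}|^2.
$$
Every $\nu_i$ is at least $H$, and $\|L\|_2=1$. So the last sum is at least $H(n/f^2-\sum_iy_i)$. By (8),
$$
Q:=(\operatorname{tr}B)^2-H\sum_iy_i<n\big(n+d-(1+\theta)H\big). \tag{9}
$$

For a lower bound on $Q$, set $n_0=\sum_{i\le k+1}\lambda_i$ and
$$
Q_0=\Big(\sum_{i\le k+1}\lambda_iu_i\Big)^2-H\sum_{i\le k+1}\lambda_iu_i^2.
$$
This quadratic form in $u$ has nonnegative coefficients, with row sums $\lambda_i(n_0-H)$. The weighted arithmetic–geometric mean inequality gives
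$$
Q_0\ge n_0(n_0-H)\prod_{i\le k+1}u_i^{2\lambda_i/n_0}.
$$
Expand $(\operatorname{tr}B)^2$, using $\nu_i\ge\lambda_i+H$ on the diagonal terms with $i>k+1$ and $\nu_i\ge\lambda_i$ elsewhere. Then apply the same mean inequality again:
$$
\sqrt Q\ge\sqrt{Q_0}+\sum_{i>k+1}\lambda_iu_i\ge n(1-H/n_0)^{n_0/2n}e^{-E/2n}.
$$
Since $H/n_0\le\theta/2\le1/2$, we have $(1-H/n_0)^{n_0}\ge e^{-(1+\theta/2)H}$. Comparing with (9),
$$
e^{-E-(1+\theta/2)H}\le(Q/n^2)^n\le e^{d-(1+\theta)H}.
$$
Hence $E+d\ge\theta H/2$. This proves $R\ge1$, $H\le CR$, and the last assertion of the lemma.

Next put $\bar n=(n+\sum_i\nu_i)/2$ and $\varphi(u)=u-1-\ln u$. We have the identity
$$
\frac E2+\bar n-n=\sum_i\lambda_i\varphi(u_i)+\sum_i(\sqrt{\nu_i}-\sqrt{\lambda_i})\sqrt{y_i}+\big(\|B\|_1-\operatorname{tr}B\big)+\big(\bar n-\|B\|_1\big).
$$
The left side is at most $CR$. All four terms on the right are nonnegative, the last by (8). So each is at most $CR$.

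The first term and $\varphi(u)\ge c\min\{|u-1|,|u-1|^2\}$ give the first bound in (7) when $\lambda_i>0$. The second term gives it when $\lambda_i=0$.

The last three terms sum to $\bar n-\sum_i\sqrt{\lambda_iy_i}$, so $\sum_i\sqrt{\lambda_iy_i}=n+O(R)$. Therefore
$$
\sum_iy_i=\sum_i(\sqrt{y_i}-\sqrt{\lambda_i})^2+2\sum_i\sqrt{\lambda_iy_i}-n=n+O(R^2),
$$
which is the second bound.

Finally, pinching $B$ to the block $\{j,i\}$ and the remaining diagonal entries cannot increase its trace norm. Thus
$$
\sqrt{(B_{ii}+B_{jj})^2+|B_{ij}|^2}-(B_{ii}+B_{jj})\le\|B\|_1-\operatorname{tr}B\le CR.
$$
For $i>j$, the bounds already proved give $B_{ii}+B_{jj}\le CR^2(\lambda_j+1)$. So $|B_{ij}|^2\le CR^3(\lambda_j+1)$, which implies the third bound. ∎

## V. Tomography

The scheme performs Keyl's measurement and reports $\hat\rho=U\mu U^\dagger$, with $\mu$ from (6). When $k=k_0$, and in particular when $f^2>2/(d+2)$, this is
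$$
\hat\rho=U\,\frac{\operatorname{diag}(\lambda)+I}{n+d}\,U^\dagger,
$$
which depends on neither $r$ nor $f$.

**Theorem 2.** *Let $1/d<f^2<1$ with $f$ not exceptional. Let $\rho$ have eigenvalues $p_1\ge\dots\ge p_d$, and put $\ell_i=1+np_i$. Then*
$$
\Pr[F(\rho,\hat\rho)<f]\le Cf^{2n}\prod_{m=1}^{d-1}\left(\frac{\ell_m}{\ell_{m+1}}\right)^{m(d-m)-1}. \tag{10}
$$
*If $k<k_0$, the product may be restricted to $m\le k$. Consequently $P_n^*\le Cn^\kappa f^{2n}$.*

To see the consequence, note that the ratios $\ell_m/\ell_{m+1}$ are at least 1 and have product at most $n+1$. They equal 1 for $m>r$ if $\rho$ has rank at most $r$. Every remaining exponent is at most $\kappa$.

It suffices to prove (10) for $\rho>0$. The general case follows from Fatou's lemma, because the outcome density is continuous in $\rho$ and $F<f$ is an open condition.

### A. Geometry of a failing outcome

Put $A=U^\dagger\rho U$, and let $A_m$ be its leading $m\times m$ block. It represents the compression of $\rho$ to the span $V_m$ of the first $m$ columns of $U$.

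For a given $m\ge2$, let $a_1\ge\dots\ge a_m$ be the eigenvalues of this compression. Choose an eigenbasis as a measurable function of $V_m$, and let $w_1,\dots,w_m$ be its squared overlaps with the $m$th column of $U$. Define
$$
\gamma_{mj}=1+\ell_m(1-a_m/a_j)^2,\qquad t_i=A_{ii}-x_i=\sum_{j<i}|L_{ij}|^2.
$$
Call $m$ *separated* if $a_{m-1}\ge2a_m$ and $a_1\ge f^2/4d$. We write $X\preceq Y$ to mean $X\le CR^CY$.

**Lemma 3.** *Every failing outcome satisfies $\lambda_i+1\preceq\ell_i\preceq\lambda_i+1$ for all $i$. For $j<m$ it satisfies*
$$
\frac{(\lambda_j-\lambda_m+d)^2}{\lambda_j+1}\preceq\frac{\ell_j}{\ell_m}\gamma_{mj},\qquad w_j\gamma_{mj}\preceq1. \tag{11}
$$
*If $m$ is not separated, then $\ell_{m-1}\preceq\ell_m$. If $m$ is separated, then*
$$
\Big|\sum_{j<m}w_j(a_j-a_m)-\delta+\sum_{i>m}t_i\Big|\preceq\frac1{\ell_{m-1}}. \tag{12}
$$

*Proof.* Let $D$ be diagonal with entries $D_i=f^2(\lambda_i+1)/n$, and write $L=ND^{1/2}$. By (7), the leading $m\times m$ block of $N$ obeys
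$$
\|N_m-I\|\le\epsilon_m:=\frac{CR^2}{\sqrt{\lambda_m+1}}.
$$
Call $m$ *long* if $\epsilon_m\le1/2$, and *short* otherwise. For short $m$ we have $\lambda_m+1\preceq1$. For long $m$, the identity $A_m=N_m\operatorname{diag}(D_1,\dots,D_m)N_m^\dagger$ and the min–max principle give
$$
(1-\epsilon_m)^2\le a_j/D_j\le(1+\epsilon_m)^2\qquad(j\le m). \tag{13}
$$
We always have $p_m\le\|N\|^2D_m\preceq D_m$. For long $m$, interlacing gives $p_m\ge a_m\ge D_m/4$. This proves the first assertion.

For short $m$ we have $\ell_m\preceq1$, and (11) is immediate. Suppose $m$ is long. The left side of the first inequality in (11) equals
$$
(\lambda_j+1)\left(1-\frac{D_m}{D_j}+\frac d{\lambda_j+1}\right)^2.
$$
By (13), $D_m/D_j=a_m/a_j+O(\epsilon_m)$, and that inequality follows.

For the second, let $e$ be the last coordinate vector of $\mathbb C^m$. Since $N_me=N_{mm}e$,
$$
a_mA_m^{-1}e=\frac{a_m}{D_mN_{mm}}(N_m^\dagger)^{-1}e=e+O(\epsilon_m).
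$$
Hence $\sum_jw_j(1-a_m/a_j)^2\preceq1/\ell_m$, as required.

Suppose $m$ is not separated. If $m-1$ is short, then $\ell_{m-1}\preceq1\le\ell_m$. If $m-1$ is long, then so is 1, and $a_1\ge A_{11}\ge D_1/4\ge f^2/4d$. It follows that $a_{m-1}<2a_m$. Interlacing, with (13) applied to $A_{m-1}$, gives $D_{m-1}/4\le a_{m-1}<2p_m$. Again $\ell_{m-1}\preceq\ell_m$.

Suppose $m$ is separated. Then $\gamma_{mj}\ge\ell_m/4$, so $w_j\preceq1/\ell_m$ for $j<m$. Also $x_m\preceq\ell_m/n$ by (7). From $1/x_m=(A_m^{-1})_{mm}=\sum_jw_j/a_j$ we get
$$
0\le x_m-a_m=x_m\sum_{j<m}w_j(1-a_m/a_j)\preceq1/n.
$$
Moreover, (7) gives $|\sum_it_i-\delta|\preceq1/n$ and $\sum_{i<m}t_i\preceq1/\ell_{m-1}$. Since $\sum_{j<m}w_j(a_j-a_m)=t_m+x_m-a_m$ and $\ell_{m-1}\le2n$, these estimates imply (12). ∎

### B. Integration over outcomes

*Proof of Theorem 2.* Fix an integer $s\ge1$, and consider the failing outcomes with $s\le R<s+1$. All bounds of Lemma 3 hold for them with a common factor $\Lambda=Cs^C$.

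Let $\mathcal A_m$ be the set of $U$ for which $w_j\gamma_{mj}\le\Lambda$ for all $j<m$, and one of the following holds:

- $m$ is not separated and $\ell_{m-1}\le\Lambda\ell_m$;
- $m$ is separated and (12) holds with factor $\Lambda$.

This set does not depend on $\lambda$.

Reveal the columns of a Haar-random $U$ from last to first. Columns $m+1,\dots,d$ determine $V_m$, the eigenvalues $a_j$, the numbers $\gamma_{mj}$, and all $t_i$ and $\mathcal A_i$ with $i>m$. Given these columns, the $m$th column is uniform on the unit sphere of $V_m$. So $(w_1,\dots,w_{m-1})$ has constant density $(m-1)!$ on the simplex. We claim that
$$
\mathbb E\Big[\mathbf 1_{\mathcal A_m}\prod_{j<m}\gamma_{mj}\ \Big|\ \text{columns }m+1,\dots,d\Big]\le C\Lambda^d\frac{\ell_m}{\ell_{m-1}}. \tag{14}
$$

On $\mathcal A_m$, each $w_j$ with $j<m$ lies in an interval of length $\Lambda/\gamma_{mj}$. This proves (14) when $m$ is not separated. When $m$ is separated, $a_1-a_m\ge f^2/8d$. For fixed $w_2,\dots,w_{m-1}$, condition (12) then confines $w_1$ to an interval of length $C\Lambda/\ell_{m-1}$. Since $\gamma_{m1}\le2\ell_m$, (14) holds in this case too.

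Applying (14) for $m=2,\dots,d$ in turn gives
$$
\int dU\prod_{m=2}^d\Big(\mathbf 1_{\mathcal A_m}\prod_{j<m}\gamma_{mj}\Big)\le Cs^C\frac{\ell_d}{\ell_1}.
$$

For fixed $U$, the first bound in (7) and Lemma 3 leave at most $Cs^C\sqrt{\ell_i}$ choices for each $\lambda_i$ with $i\ge2$. These choices determine $\lambda_1$. Their number cancels the first product in (5), up to a factor $Cs^C$. By (11), the outcomes under consideration therefore have total probability at most
$$
Cs^Ce^{-s}f^{2n}\,\frac{\ell_d}{\ell_1}\prod_{j<m}\frac{\ell_j}{\ell_m}
=Cs^Ce^{-s}f^{2n}\prod_{m=1}^{d-1}\left(\frac{\ell_m}{\ell_{m+1}}\right)^{m(d-m)-1}.
$$

If $k<k_0$, Lemmas 1 and 3 show that such outcomes exist only when $\ell_{k+1}\le Cs^C$. The factors with $m>k$ can then be absorbed into $Cs^C$. Summing over $s$ completes the proof. ∎

## VI. Lower bounds

In this section $k$ is any integer with $1\le k\le\min\{r,d/2\}$, and $\kappa=k(d-k)-1$.

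**Theorem 4.** *Let $f<1$ and $n\ge1$.*

*(I) If $(d-k+1)f^2>1$, then $P_n^*\ge c\,n^\kappa f^{2n}$, with $c>0$ depending only on $d$ and $f$.*

*(II) If $f^2\ge3/4$, then, with a universal $c>0$,*
$$
P_n^*\ge c^{kd}\left(\frac{n\delta}{kd}\right)^{\kappa}f^{2n}.
$$

Part I and Theorem 2 prove (2). For (3), take $k=k_0$ in Part II and combine it with (4). When $d\ge3$, this choice has $r/3\le k\le r$ and $\kappa\ge kd/4$.

The idea is that failing states imitate a state supported on a given $k$-dimensional subspace with weight about $f^{2n}/n$. An estimate can hold the weight this low only for subspaces within distance $n^{-1/2}$ of its leading eigenspace. These form a fraction of order $n^{-k(d-k)}$ of all subspaces.

We use two lemmas, which are proved after the theorem.

**Lemma 5.** *In each case of Theorem 4 there are numbers $c_0,q\in(0,1]$, $K\ge1$, $J>0$, and a set $\mathcal G$ of unit $k\times k$ matrices defined by their singular values, with the following properties.*

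*(a) A uniformly random unit matrix lies in $\mathcal G$ with probability at least $q$. Every $X\in\mathcal G$ has $s_k(X)^2\ge c_0/k$.*

*(b) Fix $X\in\mathcal G$ and a positive semidefinite $\omega$ on $\mathbb C^{d-k}$. Let $X'$ be a uniformly random unit $(d-k)\times k$ matrix, and put $Z=X'X^{-1}$. With probability at least $q$, both $\|Z\|\le K$ and $\operatorname{tr}Z^\dagger\omega Z\le J\operatorname{tr}\omega$.*

*The numbers are as follows.*

| Case | $J$ | $c_0,\ K$ | $q$ |
|---|---|---|---|
| I | $J<f^2/\delta$, depending only on $d,f$ | depend only on $d,f$ | depends only on $d,f$ |
| II | $5/2$ | universal | $e^{-Ck^2}$ with $C$ universal |

**Lemma 6.** *Suppose $J\delta\le\vartheta f^2$ with $\vartheta<1$. Let $S\ge0$ be a $2\times2$ matrix with $S_{11}=1-\eta$ and $S_{22}\le J\eta$, where $0\le\eta\le\delta$. Let $\psi=(\alpha,\beta)$ be a uniformly random unit vector in $\mathbb C^2$. For every homogeneous polynomial $\Phi$ of degree $N$,*
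$$
\mathbb E\Big[\mathbf 1[\langle\psi|S|\psi\rangle<f^2]\ |\beta|^{2\kappa}|\Phi(\psi)|^2\Big]\ge\frac{c_1^{\kappa+1}\delta^\kappa f^{2N+2}e^{c_1N\eta}}{N+1}|\Phi(1,0)|^2,
$$
*where $c_1=\min\{(1+2J/f^2)^{-2}/16,\ (1-\vartheta)/4\}$.*

In Case II we may take $\vartheta=5/6$, so $c_1$ is bounded below universally.

*Proof of Theorem 4.* For a prior $\pi$ on states of rank $k$, define
$$
W_\sigma(\pi)=\int_{F(\rho,\sigma)<f}\rho^{\otimes n}\,\pi(d\rho).
$$
A POVM $M$ has average failure probability $\int\operatorname{tr}[M(d\sigma)W_\sigma(\pi)]$. Thus, if one state $Y$ satisfies $W_\sigma(\pi)\ge hY$ for every $\sigma$, then $P_n^*\ge h$.

*The prior.* Let $\pi_1$ be the law of $GG^\dagger$ for a uniformly random unit $d\times k$ matrix $G$. Let $\pi_2$ be the law of $XX^\dagger$, where $V$ is a Haar-random $k$-dimensional subspace and $X:\mathbb C^k\to V$ is uniform in $\mathcal G$. We use $\pi=(\pi_1+\pi_2)/2$.

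Let $Y_V$ be the average of $(XX^\dagger)^{\otimes n}$ for fixed $V$, and let $Y=\int Y_V\,dV$.

*A sufficient condition for failure.* Fix $\sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Let $\Pi_0$ project onto its first $k$ eigenvectors. Set
$$
\varepsilon=\frac{c_0f^2}{4K^2},\qquad j=\#\{i\le k:\sigma_i<\varepsilon/k\},\qquad \zeta=\frac{c_0j}{4k},\qquad
\eta(V)=\frac{\operatorname{tr}\sigma\Pi_V^\perp+\zeta}{1+\zeta},
$$
where $\Pi_V^\perp$ projects onto $V^\perp$. The first $k-j$ eigenvalues are at least $\varepsilon/k$, and $\varepsilon j/k\le\zeta\le1$. Hence
$$
\eta(V)\ge\frac\varepsilon{2k}\operatorname{tr}\Pi_0\Pi_V^\perp. \tag{15}
$$

For any fixed $V$, a uniformly random $G$ can be generated as $\alpha X+\beta X'$. Here $X$ and $X'$ are independent uniform unit matrices with ranges in $V$ and $V^\perp$. The unit vector $\psi=(\alpha,\beta)$ is independent of them, with uniform phases and $|\alpha|^2\sim\mathrm{Beta}(k^2,\kappa+1)$. Its density relative to the uniform distribution is therefore at least $|\alpha|^{2(k^2-1)}|\beta|^{2\kappa}$.

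Suppose $X\in\mathcal G$, and suppose $X'$ satisfies Lemma 5(b) with $\omega$ the compression of $\sigma$ to $V^\perp$. Then $G=TX$, where $T=\alpha\iota+\beta Z$ and $\iota:V\to\mathbb C^d$ is the inclusion. The two summands have orthogonal ranges, so $\|T\|\le K$. For the last $j$ indices $i\le k$,
$$
s_i(\sqrt\sigma T)\le K\sqrt{\sigma_i}\le fs_i(X)/2.
$$
The singular value inequality $\|\sqrt\sigma TX\|_1\le\sum_is_i(\sqrt\sigma T)s_i(X)$ now gives
$$
\begin{aligned}
2fF(GG^\dagger,\sigma)&\le\|\sqrt\sigma T\|_2^2+f^2-\sum_i\big(fs_i(X)-s_i(\sqrt\sigma T)\big)^2\\
&\le\|\sqrt\sigma T\|_2^2+f^2(1-\zeta).
\end{aligned}
$$
Define $S\ge0$ by $\langle\psi|S|\psi\rangle=\|\sqrt\sigma T\|_2^2/(1+\zeta)$. It has $S_{11}=1-\eta(V)$ and $S_{22}\le J\eta(V)$, and we have shown that
$$
\langle\psi|S|\psi\rangle<f^2\quad\Longrightarrow\quad F(GG^\dagger,\sigma)<f. \tag{16}
$$

*Subspaces with $\eta(V)>\delta$.* Take $\psi=(1,0)$ in (16). Every $XX^\dagger$ contributing to $Y_V$ then has fidelity below $f$ with $\sigma$. So
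$$
\int_{\eta(V)>\delta}Y_V\,dV\le W_\sigma(\pi_2). \tag{17}
$$

*Subspaces with $\eta(V)\le\delta$.* Regard $G$ as a vector in $\mathbb C^d\otimes\mathbb C^k$ purifying $GG^\dagger$. For any vector $\Psi$ in the $n$th tensor power, apply Lemma 6 to
$$
\Phi(\alpha,\beta)=\alpha^{k^2-1}\langle\Psi|(\alpha X+\beta X')^{\otimes n}\rangle,\qquad N=n+k^2-1.
$$
Since $\Psi$ is arbitrary, the result is an operator inequality. Trace out the purifying systems and average over the allowed $X'$ and $X$. By (16) and Lemma 5,
$$
W_\sigma(\pi_1)\ge h_0\,e^{c_1n\eta(V)}Y_V,\qquad h_0=\frac{q^2c_1^{\kappa+1}\delta^\kappa f^{2(n+k^2)}}{n+k^2}. \tag{18}
$$

The left side of (18) does not depend on $V$. We may therefore divide by $e^{c_1n\eta(V)}$ and integrate over $V$. We use the following estimate from Appendix A of [1], which follows [15]. For projectors $\Pi,\Pi'$ on $\mathbb C^d$ of ranks $a,b$, Haar-random $U$, and $t\ge0$,
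$$
\mathbb E\exp(-t\operatorname{tr}\Pi U\Pi'U^\dagger)\le(1+t/d)^{-ab}.
$$
With (15) and $c_2=c_1\varepsilon/2$, it gives
$$
h_0\left(1+\frac{c_2n}{kd}\right)^{\kappa+1}\int_{\eta(V)\le\delta}Y_V\,dV\le W_\sigma(\pi_1). \tag{19}
$$

*Conclusion.* Since $(1+c_2n/kd)/(n+k^2)\ge c_2/kd$, the coefficient in (19) is at least
$$
h=\frac{q^2(c_1c_2)^{\kappa+1}f^{2k^2}}{kd}\left(\frac{n\delta}{kd}\right)^\kappa f^{2n}.
$$
We have $h\le1$, because $\kappa\le kd$ and $f^{2n}\le e^{-n\delta}$. Combining (17) and (19) gives $W_\sigma(\pi)\ge hY/2$ for every $\sigma$. Hence $P_n^*\ge h/2$. Both parts follow from the table in Lemma 5. ∎

### A. The two ensembles

*Proof of Lemma 5, Case I.* The hypothesis says $1/(d-k)<f^2/\delta$. Choose $J$ strictly between these numbers, and choose $\tau<1$ so close to 1 that $1/(\tau\sqrt{d-k})<\sqrt J$. Let
$$
\mathcal G=\{X:s_1(X)\ge\tau,\ s_k(X)^2\ge c_0/k\},
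$$
with $c_0$ small enough that $\mathcal G$ has positive probability. We may take $K=\sqrt{k/c_0}$.

Let $x$ be a leading right singular vector of $X$. Let $w$ be a unit eigenvector for the least eigenvalue of $\omega$. Then
$$
\|\sqrt\omega X'X^{-1}\|_2\le\sqrt{\operatorname{tr}\omega}\left(\frac1{\tau\sqrt{d-k}}+K\|X'-wx^\dagger\|_2\right).
$$
So (b) holds whenever $X'$ lies in a cap of fixed radius about $wx^\dagger$. The probability of this cap is positive and does not depend on $X$ or $\omega$.

*Case II.* Take $c_0=9/10$ and $\mathcal G=\{X:s_k(X)^2\ge c_0/k\}$. Generate $X$ by normalizing a standard complex Gaussian matrix $\Gamma$.

For a universal $C$, the symmetric set $\{\|\Gamma\|\le C\sqrt k\}$ has probability at least $1/2$. By symmetry and Jensen's inequality, its translate by $100C\sqrt k\,I$ has probability at least $\frac12e^{-10^4C^2k^2}$. On the translate, $s_k/s_1\ge99/101$, so $X\in\mathcal G$. This proves (a).

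For (b), the assumption $k\le d-k$ gives
$$
\mathbb E\operatorname{tr}Z^\dagger\omega Z=\frac{\|X^{-1}\|_2^2\operatorname{tr}\omega}{k(d-k)}\le\frac{10}9\operatorname{tr}\omega.
$$
By Markov's inequality, the trace condition with $J=5/2$ fails with probability at most $4/9$. The usual Gaussian norm bounds give $\|X'\|\le C'/\sqrt k$ with probability at least $9/10$, for a universal $C'$. In that event $\|Z\|\le C'/\sqrt{c_0}$. Both conditions hold with probability at least $2/5$. ∎

### B. The two-dimensional estimate

*Proof of Lemma 6.* The hypotheses give $S_{22}\le\vartheta f^2<f^2\le S_{11}$. Let $m_+>m_-$ be the eigenvalues of $S$, with unit eigenvectors $e,e'$. Let $u_0$ be the squared overlap of $e$ with $(1,0)$. Then
$$
u_0\ge\tfrac12,\qquad 1-u_0\le S_{22}/m_+\le J\delta/f^2,\qquad m_-\le J\eta.
$$

The variable $u=|\langle e|\psi\rangle|^2$ is uniform on $[0,1]$. Write $u=xu_0$. For $x\le1$,
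$$
\langle\psi|S|\psi\rangle=xS_{11}+(1-x)m_-\le x(1-\eta)+(1-x)J\eta.
$$
The right side has slope in $(0,1]$ as a function of $x$. At $x=f^2$ it is at most $f^2-(1-\vartheta)f^2\eta$. Hence $\langle\psi|S|\psi\rangle<f^2$ whenever
$$
x<x_0:=f^2\big(1+(1-\vartheta)\eta/2\big).
$$
Note that $f^2e^{c_1\eta}\le x_0\le1-\delta/2$.

Fix $0<x<x_0$. Up to phases,
$$
\psi=\sqrt u\,(e+ze'),\qquad(1,0)=\sqrt{u_0}\,(e+z_0e').
$$
Here $z$ is uniform on the circle $|z|^2=(1-u)/u$, and $|z_0|^2=(1-u_0)/u_0$. The point $z_0$ is well inside this circle, since
$$
\chi:=1-\left|\frac{z_0}z\right|^2=\frac{1-x}{1-xu_0}\ge\frac1{1+2J/f^2}.
$$
It follows that
$$
|\beta|^2=uu_0|z-z_0|^2\ge u_0(1-u)\chi^2/4\ge c_1\delta.
$$

Apply Cauchy–Schwarz to the coefficients of the polynomial $\phi(z)=\Phi(e+ze')$. This gives $|\phi(z_0)|^2\le\chi^{-1}\mathbb E_z|\phi(z)|^2$. By homogeneity,
$$
\mathbb E_z|\Phi(\psi)|^2\ge\chi\,x^N|\Phi(1,0)|^2.
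$$
Finally, integrate over $0<x<x_0$, using $du=u_0\,dx$ and $u_0\chi\ge c_1$. The result is at least
$$
\frac{c_1^{\kappa+1}\delta^\kappa x_0^{N+1}}{N+1}|\Phi(1,0)|^2,
$$
which proves the lemma. ∎

## VII. Discussion

The exponential $f^{2n}$ of Ref. [1] is optimal for all $1/d<f^2<1$. Away from the exceptional thresholds, the degree $3dr$ can be lowered to $k(d-k)-1$ and no further.

The number $k(d-k)$ is the complex dimension of the space of $k$-dimensional subspaces of $\mathbb C^d$. The lower bound comes from errors in locating the support of the state, and such errors have the most freedom at rank $\lfloor d/2\rfloor$. At non-exceptional thresholds, a promise of rank at most $\lfloor d/2\rfloor$ therefore improves the optimal failure probability by only a constant factor.

Three questions remain open here. At the exceptional thresholds, Theorem 4 applies but we have no matching upper bound. We have not controlled the dependence on $d$ of the constant in Theorem 2, so we do not know whether Theorem 4(II) with $k=k_0$ is tight up to $e^{O(dr)}$, with a universal constant, throughout $n\delta\ge dr$. Finally, the optimal degree for trace distance may be smaller than the one for fidelity.
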